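# Finite Length of Bounded Iterates in an Inexact Bundle Method That Retains Its Cuts

Claude

*Autonomous unpublished manuscript*

Research Report

**Abstract**

We strengthen the convergence theorem for the disaggregate proximal bundle method of de Oliveira and Eckstein, which minimizes a sum of convex functions in $\mathbb R^n$ using inexact lower oracles. Suppose that the method retains its cuts, and that only noise attenuation may raise the stepsize above a fixed bound. We prove that, whatever the oracle errors, the serious iterates either tend to infinity or form a path of finite length. If they are bounded and there are infinitely many serious steps, their limit is exactly optimal as soon as each subproblem is solved with vanishing error along some subsequence of its own calls. With exact oracles and bounded stepsizes, the finite-length result also holds under bundle compression. Examples show that neither the memory condition nor the stepsize condition can be omitted.

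## 1 Introduction

### 1.1 Motivation

Let $K\subseteq\mathbb R^n$ be a nonempty closed convex cone with polar $K^*$. For $i=1,\dots,m$, let $P^i$ be a nonempty compact set and let $g^i:P^i\to\mathbb R^n$ be continuous. The problem of maximizing $\sum_i c^i(p^i)$ subject to $p^i\in P^i$ and $\sum_i g^i(p^i)\in K$ has the Lagrangian dual

$$f^{\inf}:=\inf_{x\in K^*}f(x),\qquad f:=\sum_{i=1}^m f^i,\qquad f^i(x):=\max_{p\in P^i}\{c^i(p)-\langle x,g^i(p)\rangle\}, \tag{1}$$

where we assume that the maxima are attained. In scenario decomposition of a stochastic integer program, each evaluation of $f^i$ is an integer program, usually solved only to a tolerance $\varepsilon^i\ge0$. An $\varepsilon^i$-optimal solution provides a *cut*: an affine minorant of $f^i$, with slope in $-g^i(P^i)$, whose value at $x$ is at least $f^i(x)-\varepsilon^i$.

De Oliveira and Eckstein [8] designed a proximal bundle method for such oracles. Write $\hat x_k$ for its serious iterates, $f_{\hat x_k}$ for their estimated values, and $\hat\varepsilon_k$ for the sum of the $m$ tolerances used at $\hat x_k$. Put $\hat\varepsilon:=\liminf_k\hat\varepsilon_k$. For bounded tolerances and $f^{\inf}>-\infty$, their main result [8, Theorem 3.6] asserts that
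$$\lim_k f_{\hat x_k}\in[f^{\inf}-\hat\varepsilon,\,f^{\inf}],$$
and that any cluster point of $\{\hat x_k\}$ is an $\hat\varepsilon$-solution of (1).

That theorem does not say whether the multipliers $\hat x_k$ converge. This paper answers that question for the same algorithm.

### 1.2 Convergence of iterates and related literature

For exact oracles and bounded stepsizes, the serious iterates converge whenever a minimizer exists [5]. The proof shows that their squared distance to a minimizer increases by at most a summable amount. Persistent oracle errors break this argument in two places. The estimates $f_{\hat x_k}$ may fall below $f^{\inf}$, so that the minimizers no longer attract the iterates. In addition, Kiwiel's noise attenuation rule [13] may make the stepsizes unbounded. The general guarantees for persistent errors in [13, 11, 9, 8] therefore concern values and cluster points.

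Other work addresses different questions. A modified choice of stability centers gives strong convergence in Hilbert space [20], and asynchronous evaluation of sums is treated in [12]. Complexity bounds for exact oracles appear in [10, 14, 15]. Finer results on the iterates are available under an error bound or a Kurdyka–Łojasiewicz inequality [1, 17], but convex functions need not satisfy such an inequality [3]. Indeed, several standard methods fail to converge on some smooth convex functions [4].

Our approach is closest to the theory of *self-contracted* sequences, in which no step increases the distance to any later point. Bounded self-contracted sequences in $\mathbb R^n$ have finite length [16, 6, 19]; some relaxations are studied in [7]. This theory applies to the proximal point and proximal gradient methods [6, 2]. A bundle step, however, minimizes only a model of $f$, and it may move away from later iterates.

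### 1.3 Contributions

Our main result, Theorem 3.5, uses two conditions stated in Section 3.1. The stepsize condition (T) allows only noise attenuation to raise the stepsize above a fixed bound. The memory condition (M) holds if all cuts are kept, if certain aggregate cuts are kept, or if the serious steps are evaluated exactly. For runs that satisfy both and have infinitely many serious steps, the results compare with earlier work as follows.

- In place of the statement about cluster points in [8], we prove that either $\|\hat x_k\|\to\infty$ or $\sum_k\|\hat x_{k+1}-\hat x_k\|<\infty$. The errors need not vanish or even be bounded, and noise attenuation may occur infinitely often.
- The length is finite if (1) has a solution and $\hat\varepsilon=0$. It is also finite if the solution set is nonempty and bounded and $\hat\varepsilon<\infty$. To our knowledge, finite length without a growth condition is new even for the classical method with exact oracles.
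- If all cuts are kept and the iterates are bounded, the trial points converge too. The error bound then improves from $\liminf\sum_i\varepsilon^i$, taken over serious steps, to $\sum_i\liminf\varepsilon^i$, taken over all calls. Different subproblems may thus be solved accurately at different times, including at abandoned trial points.

Section 3.5 shows that convergence can fail without (T) or without (M). The example without (M) also shows that the assertion about cluster points in [8] needs $\limsup$ in place of $\liminf$ when inactive cuts may be discarded.

## 2 Preliminary results

All norms are Euclidean. Given $y_0,\dots,y_N\in\mathbb R^n$, define for $a<N$
$$\Delta_a:=y_{a+1}-y_a,\qquad h_a:=\operatorname{dist}\big(y_a,\operatorname{conv}\{y_{a+1},\dots,y_N\}\big)\le\|\Delta_a\|.$$
The *length* of the sequence is $\sum_a\|\Delta_a\|$. For $\lambda\ge1$, call the sequence *$\lambda$-admissible* if

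$$\|y_{a+1}-y_b\|^2\le\|y_a-y_b\|^2+\lambda h_a^2\qquad(0\le a<b\le N). \tag{2}$$

Without its last term, (2) is the definition of a self-contracted sequence. Any block of consecutive points of a $\lambda$-admissible sequence is $\lambda$-admissible, since truncation can only increase $h_a$. Expanding (2) gives

$$\langle\Delta_a,y_b-y_a\rangle\ge-\lambda\|\Delta_a\|^2\qquad(a<b). \tag{3}$$

Let $J(r)<\infty$ be the largest number of points of $\mathbb R^n$ whose pairwise distances all lie in $[r,1]$.

The next two lemmas extend the length bound for self-contracted sequences to arbitrarily large $\lambda$. Induction on dimension, and the use of distant points to constrain the direction of motion, are ideas from [19, 21].

**Lemma 2.1.** *There is $B=B(n,\lambda)\ge1$ such that the length of every $\lambda$-admissible sequence is at most $B$ times its diameter.*

*Proof.* For a subspace $F$, let $\Pi_F$ be the orthogonal projection onto $F$, and put $V_F:=\sum_a\|\Pi_{F^\perp}\Delta_a\|$. We show by induction on $j$ that there is $B_j\ge1$, depending only on $j,n,\lambda$, such that

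$$\text{length}\le B_j\,(\text{diameter}+V_F) \tag{4}$$

for every admissible sequence and every $F$ of dimension $j$. For $j=0$ we may take $B_0=1$, and the case $j=n$ is the lemma. Assume (4) for $j-1$, and let $\dim F=j$.

*Claim.* There is $A=A(j,n,\lambda)\ge1$ with the following property. Suppose that an admissible sequence has diameter $1$ and $V_F\le1/16$. Let $M$ be the last index with $\|y_M-y_N\|>1/8$. Then $\sum_{a\le M}\|\Delta_a\|\le A$.

To prove the claim, set $\eta:=1/(384\lambda B_{j-1})$. Divide $\{0,\dots,M\}$ into consecutive blocks, opening a new block whenever a point is farther than $\eta$ from the first point of the current block.

We first bound the length $L$ of one block. Let $y$ be its first point. Since $\|\Pi_F(y_M-y_N)\|\ge1/16$, some $w\in\{y_M,y_N\}$ satisfies $\|\Pi_F(w-y)\|\ge1/32$. Let $e$ be the unit vector in the direction of $\Pi_F(w-y)$. A step inside the block has $a<M$, $\|y_a-y\|\le\eta$ and $\|\Delta_a\|\le2\eta$. Hence (3) gives
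$$\begin{aligned}\langle\Delta_a,\Pi_F(w-y)\rangle&=\langle\Delta_a,w-y_a\rangle+\langle\Delta_a,y_a-y\rangle-\langle\Delta_a,\Pi_{F^\perp}(w-y)\rangle\\&\ge-3\lambda\eta\|\Delta_a\|-\|\Pi_{F^\perp}\Delta_a\|.\end{aligned}$$
Within the block, the negative parts of the numbers $\langle\Delta_a,e\rangle$ therefore sum to at most $96\lambda\eta L+2$. The numbers themselves sum to at most $\eta$, so
$$\sum_a|\langle\Delta_a,e\rangle|\le\eta+192\lambda\eta L+4.$$
Applying (4) to the block and the subspace $F\cap e^\perp$ yields
$$L\le B_{j-1}\big(2\eta+\tfrac1{16}+\eta+192\lambda\eta L+4\big)\le5B_{j-1}+L/2.$$
Thus each block, together with the step leaving it, has length at most $\Lambda:=10B_{j-1}+1$.

Next we count the blocks. Among any $J(\eta/4)+1$ consecutive blocks, two have first points $y_a$ and $y_b$, with $a<b$, at distance less than $\eta/4$. Let $a'$ be the first index of the block following that of $a$. Then $a'<b$ and $\|y_{a'}-y_b\|>3\eta/4$. Summing (2) gives
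$$\eta^2/2\le\lambda\sum_{l=a}^{a'-1}h_l^2\le\lambda\Lambda\max_{a\le l<a'}h_l.$$
So this group of blocks contains an index $l$ with $h_l\ge r:=\eta^2/(2\lambda\Lambda)$. The points $y_l$ with $h_l\ge r$ are pairwise at least $r$ apart, and there are at most $J(r)$ of them. The claim follows with $A:=\Lambda(J(\eta/4)+1)(J(r)+1)$.

We now prove (4). Call a sequence *long* if its length exceeds $2A$ times its diameter. If $y_0,\dots,y_N$ is long, take its shortest long suffix $y_a,\dots,y_N$, and scale so that this suffix has diameter $1$. No proper suffix of it is long, so its length is at most $2A+1$.

If this suffix had $V_F\le1/16$, the claim would apply. The points after $y_M$ form a proper suffix of diameter at most $1/4$, so the length would be at most $A+2A/4<2A$, a contradiction. Therefore its length is at most $16(2A+1)$ times its own $V_F$, a relation that is invariant under scaling.

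Repeat the argument on $y_0,\dots,y_a$ until the remaining sequence is not long. Adding the estimates gives (4) with $B_j:=16(2A+1)$. □

**Lemma 2.2.** *There is $C_0=C_0(n,\lambda)$ such that every $\lambda$-admissible sequence has length at most $C_0\|y_0-y_N\|$.*

*Proof.* Translate so that $y_N=0$; then $h_a\le\|y_a\|$. Suppose that $r>0$ and $2\|y_0\|\le r<\max_a\|y_a\|$, and let $b$ be the first index with $\|y_b\|>r$. By (2), and by Lemma 2.1 applied to $y_0,\dots,y_{b-1}$,
$$\lambda\sum_{a<b}h_a^2\ge\tfrac34r^2,\qquad\sum_{a<b}h_a\le(2B+1)r.$$
With $\theta:=3/(4\lambda(2B+1))$, some $a<b$ therefore satisfies $\theta r\le h_a\le\|y_a\|\le r$.

Suppose that a second such radius $r'\ge2r/\theta$ yields the index $a'$. Then $\|y_{a'}\|>r\ge\|y_a\|$, so $a'\ge b>a$. The segment $[0,y_{a'}]$ lies in the convex hull that defines $h_a$, and hence
$$\left\|\frac{y_a}{\|y_a\|}-\frac{y_{a'}}{\|y_{a'}\|}\right\|\ge\frac{h_a}{\|y_a\|}\ge\theta.$$
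At most $J(\theta/2)$ unit vectors can be pairwise this far apart. Considering the radii $R(2/\theta)^i$ for $i=0,\dots,J(\theta/2)$, we obtain
$$\max_a\|y_a\|\le R(2/\theta)^{J(\theta/2)}\qquad\text{for every }R>2\|y_0\|.$$
Let $R\downarrow2\|y_0\|$ and apply Lemma 2.1. □

## 3 The disaggregate algorithm under persistent oracle errors

### 3.1 Algorithm and assumptions

We restate [8, Algorithms 1 and 2]. For each $i$, the method stores a bundle of cuts with pointwise maximum $\check f^i_k\le f^i$. Its model of $f$ is $f^{\rm m}_k:=\sum_i\check f^i_k$.

**Algorithm 1** (de Oliveira and Eckstein)

Fix $\kappa,\beta\in(0,1)$, $c>1$ and $t_1\ge t_{\min}>0$. Call all oracles at $\hat x_1=x_1\in K^*$ to obtain $f_{\hat x_1}$ and the initial bundles. Iteration $k=1,2,\dots$ proceeds as follows.

1. *Master problem.* Let $x_{k+1}$ minimize $f^{\rm m}_k(x)+\|x-\hat x_k\|^2/(2t_k)$ over $K^*$. Put
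$$\hat g_k:=\frac{\hat x_k-x_{k+1}}{t_k},\quad\delta_k:=f_{\hat x_k}-f^{\rm m}_k(x_{k+1}),\quad\hat e_k:=\delta_k-t_k\|\hat g_k\|^2,\quad\gamma_k:=f_{\hat x_k}-\kappa\delta_k.$$
2. *Stopping test.* Stop if $\|\hat g_k\|$ and $\phi_k:=\hat e_k+\langle\hat x_k,\hat g_k\rangle$ are at most their stopping tolerances.
3. *Noise attenuation.* If $\hat e_k<-\beta t_k\|\hat g_k\|^2$, call $k$ a *noise step*. Set $t_{k+1}=ct_k$, change nothing else, and start the next iteration.
4. *Oracle calls.* Call oracles at $x_{k+1}$, with tolerances $\varepsilon^i_k$, until all have been called or the running estimate $f_{x_{k+1}}$ exceeds $\gamma_k$. This estimate uses model values for the components not yet called. For the others it uses the oracle value or, optionally, the larger of the oracle and model values.
5. *Descent test.* If $f_{x_{k+1}}\le\gamma_k$, call $k$ a *serious step*: set $\hat x_{k+1}=x_{k+1}$ and $f_{\hat x_{k+1}}=f_{x_{k+1}}$, and choose $t_{k+1}\ge t_k$. Otherwise $k$ is a *null step*: keep the center and its estimate, and choose $t_{k+1}\in[t_{\min},t_k]$, with $t_{k+1}=t_k$ if a noise step has occurred at the current center.
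6. *Bundle update.* Add the new cuts. Cuts that were inactive in Step 1 may be deleted.

As in [8, Theorem 3.6], we set the stopping tolerances to zero. A serious step calls every oracle, so $f(\hat x_k)-\hat\varepsilon_k\le f_{\hat x_k}\le f(\hat x_k)$. Whenever Step 4 is reached,

$$\delta_k\ge(1-\beta)t_k\|\hat g_k\|^2\qquad\text{and}\qquad\delta_k>0. \tag{5}$$

The second inequality holds because $\delta_k=0$ would give $\hat g_k=0$ and $\phi_k=0$.

Define the aggregate cut
$$\ell_k(x):=f^{\rm m}_k(x_{k+1})+\langle\hat g_k,x-x_{k+1}\rangle=f_{\hat x_k}-\hat e_k+\langle\hat g_k,x-\hat x_k\rangle.$$
The optimality condition in Step 1 gives $\ell_k\le f^{\rm m}_k\le f$ on $K^*$ [8, Lemma 3.1]. Expanding the square in $\|\hat x_k-t_k\hat g_k-u\|^2$ gives, for every $u$,

$$\|x_{k+1}-u\|^2\le\|\hat x_k-u\|^2+2t_k\big(\ell_k(u)-f_{\hat x_k}+\delta_k\big). \tag{6}$$

Our two assumptions are the following.

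**(T)** There is $t_{\max}\ge t_1$ such that $t_{k+1}\le\max\{t_k,t_{\max}\}$ at every serious step $k$.

**(M)** If $k$ is a serious step and $j\le k$ is a serious or noise step, then $\ell_j(x_{k+1})\le\gamma_k$.

Condition (T) places no bound on the stepsizes produced by noise attenuation. Condition (M) says that a point is not accepted when one of these earlier aggregate cuts already shows that it misses the target.

**Lemma 3.1.** *Condition (M) holds if no cut is ever deleted. It also holds, for any bundle management, if the oracles are exact at serious steps.*

*Proof.* In the first case, $\ell_j(x_{k+1})\le f^{\rm m}_j(x_{k+1})\le f^{\rm m}_k(x_{k+1})\le\gamma_k$. In the second, $\ell_j(x_{k+1})\le f(x_{k+1})=f_{x_{k+1}}\le\gamma_k$. □

### 3.2 Serious steps with bounded stepsizes

Assume (M). List the serious steps as $k(0)<k(1)<\cdots$, and put $k(-1):=0$. For $k=k(a)$, write
$$z_a:=\hat x_k,\qquad v_a:=f_{\hat x_k},\qquad\tau_a:=t_k,\qquad\rho_a:=\sqrt{t_k\delta_k},\qquad\sigma_a:=\sqrt{\delta_k/t_k}.$$
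Thus $z_0=x_1$ and $z_{a+1}=x_{k(a)+1}$. With $\omega:=(1-\beta)^{-1/2}$, relation (5) gives

$$\|z_{a+1}-z_a\|\le\omega\rho_a,\qquad\|\hat g_{k(a)}\|\le\omega\sigma_a. \tag{7}$$

Our aim is to bound $\sum_a\rho_a$. Put $D(a,b):=\sum_{l=a}^{b-1}\delta_{k(l)}$, and for $b\ge1$ define
$$Z_b:=\{u\in K^*:\ \ell_j(u)\le\gamma_{k(b-1)}\text{ for all serious or noise steps }j\le k(b-1)\}.$$
These sets are closed and convex. They decrease with $b$, because $\gamma_{k(b)}\le v_b\le\gamma_{k(b-1)}$. Condition (M) says precisely that $z_b\in Z_b$.

**Lemma 3.2.** *Let $a<b$ and $u\in Z_b$. Then*

$$\|z_b-u\|^2\le\|z_a-u\|^2+2D(a,b)\max_{a\le l<b}\tau_l. \tag{8}$$

*Moreover, every serious or noise step $j$ with $k(a-1)<j\le k(a)$ satisfies*

$$\kappa D(a,b)\le\hat e_j+\|\hat g_j\|\,\|u-z_a\|. \tag{9}$$

*Proof.* For $a\le l<b$ we have $\ell_{k(l)}(u)\le\gamma_{k(b-1)}\le v_l$, so (8) follows by summing (6). The descent tests give $\gamma_{k(b-1)}\le v_a-\kappa D(a,b)$. Hence
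$$v_a-\hat e_j+\langle\hat g_j,u-z_a\rangle=\ell_j(u)\le v_a-\kappa D(a,b),$$
which implies (9). □

To obtain an admissible sequence, we keep one iterate each time $\sigma_l$ is halved, and we append a coordinate that records $\sigma_l$.

**Lemma 3.3.** *There is $C_1=C_1(n,\kappa,\beta)$ with the following property. If $a<b$, $u\in Z_b$ and $\tau_l\le T$ for $a\le l<b$, then*
$$\sum_{l=a}^{b-1}\rho_l\le C_1\big(\|z_a-u\|+T\sigma_a\big).$$

*Proof.* Set $a_0:=a$. Let $a_{i+1}$ be the first $l$ with $a_i<l<b$ and $\sigma_l\le\sigma_{a_i}/2$, or $b$ if there is none. The construction ends with $a_I=b$. In $\mathbb R^{n+1}$, define
$$y_i:=(z_{a_i},\,2T\sigma_{a_i})\quad(i<I),\qquad y_I:=(u,0),$$
and let $h_i$ be as in Section 2.

Fix $i<I$, and abbreviate $\sigma:=\sigma_{a_i}$ and $D_i:=D(a_i,a_{i+1})$. Every point $y=(z,s)$ in $\operatorname{conv}\{y_{i+1},\dots,y_I\}$ has $z\in Z_{a_{i+1}}$ and $s\le T\sigma$. In particular, $\|y-y_i\|\ge T\sigma$. Apply (9) with $j=k(a_i)$, using (7) and $\hat e_j\le\delta_j\le T\sigma^2$:
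$$\kappa D_i\le\sigma\big(T\sigma+\omega\|z-z_{a_i}\|\big)\le(1+\omega)\,\sigma\,\|y-y_i\|.$$
With $\lambda:=2(1+\omega)/\kappa$, minimizing over $y$ gives

$$2D_i\le\lambda\sigma h_i,\qquad2TD_i\le\lambda h_i^2. \tag{10}$$

The last coordinates of the $y_i$ decrease. So (8) and (10) prove (2) for $i<I-1$, while (2) is trivial for $i=I-1$. The sequence is therefore $\lambda$-admissible.

For $a_i\le l<a_{i+1}$ we have $\sigma_l>\sigma/2$, and hence $\rho_l=\delta_{k(l)}/\sigma_l\le2\delta_{k(l)}/\sigma$. By (10), these $\rho_l$ sum to at most $\lambda h_i\le\lambda\|y_{i+1}-y_i\|$. Sum over $i$ and apply Lemma 2.2, noting that $\|y_0-y_I\|\le\|z_a-u\|+2T\sigma_a$. □

### 3.3 Noise attenuation

A noise step increases the stepsize, but its aggregate cut also separates the current center from all later centers. This separation makes the argument work with unbounded stepsizes.

**Proposition 3.4 (Length estimate).** *Assume (T) and (M). There is $C_2=C_2(n,\kappa,\beta,c)$ such that, after any number $N\ge1$ of serious steps,*
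$$\sum_{l=0}^{N-1}\rho_l\le C_2\big(\|x_1-u\|+t_{\max}\sigma_0\big)\qquad\text{for every }u\in Z_N.$$

*Proof.* Put $\tau_{-1}:=t_{\max}$, and call $a$ *raised* if $\tau_a>\max\{\tau_{a-1},t_{\max}\}$. Null steps never increase the stepsize. By (T), a raised index $a$ therefore has a noise step $j$ with $k(a-1)<j<k(a)$. The last such $j$ satisfies $\tau_a\le ct_j$.

For $b>a$ and $z\in Z_b$, inequality (9) and the test in Step 3 give
$$\kappa D(a,b)\le\|\hat g_j\|\,\|z-z_a\|-\beta t_j\|\hat g_j\|^2\le\frac{\|z-z_a\|^2}{4\beta t_j}.$$
With $\lambda:=c/(\beta\kappa)>1$, it follows that

$$2\tau_aD(a,b)\le\lambda\operatorname{dist}(z_a,Z_b)^2\qquad(a\text{ raised},\ b>a). \tag{11}$$

If no index below $N$ is raised, apply Lemma 3.3 with $T=t_{\max}$. Otherwise, let $a_1<\dots<a_I$ be the raised indices below $N$, and put $a_{I+1}:=N$. Then $\tau_l\le\tau_{a_i}$ for $a_i\le l<a_{i+1}$.

Define $y_i:=z_{a_i}$ for $1\le i\le I$, and $y_{I+1}:=u$. The convex hull of the points after $y_i$ lies in $Z_{a_{i+1}}$. Hence (8) and (11) show that $y_1,\dots,y_{I+1}$ is $\lambda$-admissible; the condition for its last step is trivial.

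By (11), we also have $\tau_{a_i}\sigma_{a_i}=\rho_{a_i}\le\sqrt\lambda\,\|y_{i+1}-y_i\|$. Apply Lemma 3.3 with $T=\tau_{a_i}$ and the point $y_{i+1}\in Z_{a_{i+1}}$:
$$\sum_{l=a_i}^{a_{i+1}-1}\rho_l\le C_1(1+\sqrt\lambda)\,\|y_{i+1}-y_i\|.$$
Lemma 2.2 now yields
$$\sum_{l=a_1}^{N-1}\rho_l\le C_1(1+\sqrt\lambda)\,C_0(n,\lambda)\,\|z_{a_1}-u\|.$$

Finally, $\tau_l\le t_{\max}$ for $l<a_1$. Lemma 3.3 bounds $S:=\sum_{l<a_1}\rho_l$ by $C_1(\|x_1-u\|+t_{\max}\sigma_0)$, and (7) gives $\|z_{a_1}-u\|\le\|x_1-u\|+\omega S$. Combining these estimates proves the proposition. □

### 3.4 Convergence result

If there are only finitely many serious steps, then $\{\hat x_k\}$ is eventually constant, and [8, Theorem 3.6] describes the accuracy of its last value under the hypotheses recalled in Section 1.1. We treat the remaining case.

**Theorem 3.5.** *Apply Algorithm 1 to problem (1), with zero stopping tolerances and arbitrary oracle tolerances. Assume (T) and (M), and suppose that there are infinitely many serious steps. Then $f_\infty:=\lim_kf_{\hat x_k}\le f^{\inf}$, and the following hold.*

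*(a) Either $\|\hat x_k\|\to\infty$, or $\hat x_k$ converges to a point $\bar x\in K^*$ with $f(\bar x)\le f^{\inf}+\hat\varepsilon$ and*

$$\sum_{k}\|\hat x_{k+1}-\hat x_k\|\le\omega\sum_{k\text{ serious}}\sqrt{t_k\delta_k}\le\omega C_2\big(\|x_1-\bar x\|+t_{\max}\sigma_0\big). \tag{12}$$

*(b) The second alternative holds if the solution set of (1) is nonempty and bounded and $\hat\varepsilon<\infty$. It also holds if (1) has a solution and $\hat\varepsilon=0$. In the latter case, any solution may replace $\bar x$ in (12).*

*(c) Suppose that the second alternative holds and that no cut is ever deleted. Then the trial points $x_k$ also converge to $\bar x$, and*

$$f(\bar x)\le f^{\inf}+\sum_{i=1}^m\ \liminf_{k\in\mathcal K^i}\varepsilon^i_k, \tag{13}$$

*where $\mathcal K^i$ is the set of all iterations, serious or null, that call oracle $i$.*

*Proof.* The sequence $\{v_a\}$ decreases to $f_\infty$. Suppose that $f(u)\le f_\infty-2\eta$ for some $u\in K^*$ and $\eta>0$. Then $f_\infty$ is finite, so $\delta_{k(a)}\to0$. By (6), for all large $a$,
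$$\|z_{a+1}-u\|^2\le\|z_a-u\|^2-2t_{\min}\eta,$$
which is impossible. Hence $f_\infty\le f^{\inf}$.

(a) If $\|z_a\|\not\to\infty$, the sequence has a cluster point $\bar x$. Since $z_b\in Z_b$ and the sets $Z_b$ are closed and decreasing, $\bar x$ belongs to all of them. Proposition 3.4 and (7) give (12), so the whole sequence converges to $\bar x$. Taking the lower limit in $f(\hat x_k)\le f_{\hat x_k}+\hat\varepsilon_k$ gives $f(\bar x)\le f^{\inf}+\hat\varepsilon$.

(b) In the first case, all sublevel sets of $f$ in $K^*$ are bounded [18, Corollary 8.7.1]. Infinitely many iterates satisfy $f(\hat x_k)\le v_0+\hat\varepsilon+1$, so $\|\hat x_k\|\not\to\infty$.

In the second case, $f_{\hat x_k}\ge f^{\inf}-\hat\varepsilon_k$ implies $f_\infty\ge f^{\inf}$. Any solution $u$ therefore satisfies
$$\ell_j(u)\le f^{\inf}\le v_b\le\gamma_{k(b-1)}$$
for all $j$ and all $b\ge1$. Thus $u$ belongs to every $Z_b$, and Proposition 3.4 applies.

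(c) We first show that $s_k:=\|x_{k+1}-\hat x_k\|=t_k\|\hat g_k\|$ tends to zero. For a noise step $j$ with center $z_a$, apply (9) with $b=a+1$ and $u=z_{a+1}$:
$$0<\|\hat g_j\|\big(\|z_{a+1}-z_a\|-\beta s_j\big).$$
Hence $s_j\to0$ along the noise steps. It also tends to zero along the serious steps, by (a).

Now let $k$ be a null step and let $j<k$. Since no cut is deleted, $\delta_k\le f_{\hat x_j}-\ell_j(x_{k+1})$. Together with (5), this gives

$$(1-\beta)s_k^2\le t_k\hat e_j+\frac{t_k}{t_j}\,s_j\big(\|\hat x_j-\hat x_k\|+s_k\big). \tag{14}$$

Along a subsequence on which $t_k$ is bounded, take $j$ to be the last serious step before $k$. Then $j\to\infty$, $\hat e_j\le\delta_j\to0$ and $t_j\ge t_{\min}$, so (14) gives $s_k\to0$.

Along a subsequence on which $t_k\to\infty$, take $j$ to be the last noise step before $k$. By (T), this step eventually exists and satisfies $t_k\le ct_j$, so again $j\to\infty$. Since $\hat e_j<0$, (14) gives $s_k\to0$ in this case too. Every subsequence of null steps has a further subsequence of one of these two kinds. Therefore $x_k\to\bar x$.

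For $k\in\mathcal K^i$ we have $\check f^i_{k+1}(x_{k+1})\ge f^i(x_{k+1})-\varepsilon^i_k$. The models $\check f^i_k$ increase with $k$, and they share a Lipschitz constant because $g^i(P^i)$ is bounded. Consequently,
$$\lim_k\check f^i_k(\bar x)\ge f^i(\bar x)-\liminf_{k\in\mathcal K^i}\varepsilon^i_k.$$
On the other hand, $f^{\rm m}_{k(a)}(z_{a+1})\le v_a$ and $z_{a+1}\to\bar x$ imply $\lim_kf^{\rm m}_k(\bar x)\le f_\infty\le f^{\inf}$. Summing over $i$ proves (13). □

To see the gain in (13), suppose that the subproblems take turns being solved exactly at serious steps, while all other calls use a fixed tolerance $\varepsilon>0$. Then $\hat\varepsilon=(m-1)\varepsilon$, whereas under the hypotheses of (c) the limit is exactly optimal.

The theorem also bears on the number of serious steps, which are the iterations that necessarily solve all $m$ subproblems.

**Corollary 3.6.** *In the second alternative of Theorem 3.5(a), only $o(1/\eta)$ serious steps have $\max\{\|\hat g_k\|,\phi_k\}>\eta$, as $\eta\downarrow0$. In particular, the same run with both stopping tolerances equal to $\eta$ ends after $o(1/\eta)$ serious steps.*

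*Proof.* For $k=k(a)$ we have $\|\hat g_k\|\le\omega\rho_a/t_{\min}$ and $\phi_k\le\rho_a^2/t_{\min}+\|z_a\|\,\|\hat g_k\|$. By (12), the nonnegative numbers $\max\{\|\hat g_k\|,\phi_k\}$ are summable over the serious steps. A nonnegative summable sequence has $o(1/\eta)$ terms larger than $\eta$. □

### 3.5 Bundle compression and the role of the assumptions

Apart from Theorem 3.5(c), the results that assume (M) use only that the model is a finite convex function lying below $f$ on $K^*$. They therefore also cover the compressed models of [8, Section 3.5].

With exact serious steps, (M) holds for all of these models. With inexact oracles, it suffices to keep the aggregate cuts $\ell_j$ of the serious and noise steps in the model, since then $\ell_j(x_{k+1})\le f^{\rm m}_k(x_{k+1})\le\gamma_k$. Individual cuts may be compressed as before.

The following examples show that the hypotheses cannot simply be dropped. Each has $m=1$. The maximum of any compact family of affine functions has the form (1), with $P^1$ the set of coefficient vectors.

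**Example 1 (Deleting inactive cuts).** Take $K^*=\mathbb R^2$, $t_k\equiv1$ and
$$f(x):=1+\max\{\|x\|,\,4\xi\},\qquad x=(\xi,\zeta).$$
Choose $\alpha\in(0,1/2]$ with $\cos\alpha>\kappa$. Let $x_k:=(\cos\vartheta_k,\sin\vartheta_k)$, where $\vartheta_1=0$ and $\vartheta_{k+1}=\vartheta_k+\alpha/k$. Define
$$d_k:=x_k-x_{k+1},\qquad w_k:=\kappa\sum_{l\ge k}\|d_l\|^2,\qquad q_k(x):=w_k+\langle d_k,x-x_k\rangle.$$
Then $q_k(x)\le2\alpha^2+\alpha(1+\|x\|)\le f(x)$, and the coefficients of $q_k$ tend to zero. We may therefore add the $q_k$ and the zero function to a compact affine family defining $f$. At $x_k$, use the tolerance $f(x_k)-w_k\le5$ and let the oracle return $q_k$. Delete all inactive cuts.

For $k\ge2$, we have $\|d_k\|\le\|d_{k-1}\|$, and the angle between these vectors is at most $\alpha$. Hence
$$q_k(x_{k+1})-q_{k-1}(x_{k+1})=(1-\kappa)\|d_{k-1}\|^2+\langle d_{k-1},d_k\rangle-\|d_k\|^2\ge(\cos\alpha-\kappa)\|d_k\|^2>0.$$
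By induction, the master problem centered at $x_k$ returns $x_{k+1}$, with only $q_k$ active. Here $\hat e_k=0$ and $\gamma_k=w_{k+1}$, so every step is serious.

Condition (T) holds, yet every point of the unit circle is a cluster point. Moreover $\hat\varepsilon=2$, whereas $f(1,0)-f^{\inf}=4$. Thus the last assertion of [8, Theorem 3.6] fails as printed. Its first assertion does imply the last one with $\limsup_k\hat\varepsilon_k$ in place of $\hat\varepsilon$, and Theorem 3.5 proves the printed version under (T) and (M).

**Example 2 (Unrestricted stepsizes).** Take $K^*=\mathbb R^2$, $\kappa\le1/4$ and an exact oracle, and keep all cuts. For $a\ge0$, put $r_a:=(-1/2)^a$ and
$$q_a(\xi,\zeta):=2r_a\zeta-r_a^2\big(1+0.03(-1)^a\xi\big),\qquad f:=\max\{0,q_0,q_1,\dots\}.$$
The solution set is $[-100/3,100/3]\times\{0\}$.

For $a\ge1$, let $z_a:=((-1)^a,\,1.05\,r_a)$. Then $q_b(z_a)=r_a^2\,\psi(r_b/r_a)$, where
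$$\psi(r):=2.1r-r^2(1+0.03\operatorname{sign}r).$$
Among the integer powers of $-2$, the function $\psi$ has the unique maximum $\psi(1)=1.07$. Among those with positive exponent, its maximum is $\psi(-2)=\psi(4)=-8.08$. So the oracle returns $q_a$ at $z_a$, and the model $\max_{b\le a}q_b$ has the active cuts $q_{a-1}$ and $q_a$ at $z_{a+1}$. Direct calculation gives
$$z_a-z_{a+1}=\Big(\tfrac{100}3\,4^a+0.39375\Big)\nabla q_{a-1}+\Big(\tfrac{200}3\,4^a+1.575\Big)\nabla q_a.$$
The stepsize $100\cdot4^a+1.96875$ therefore leads from $z_a$ to $z_{a+1}$. The predicted decrease is $3.09\,r_a^2$ and the actual decrease is $0.8025\,r_a^2$, so the step is serious.

Start at $z_0:=(-1.03,1.475)$ with stepsize $1$. There the oracle returns $q_0$, and the first step reaches $z_1$, with predicted decrease $4.0009$ and actual decrease $1.7134$. This is a valid run satisfying (M), and it has the two cluster points $(\pm1,0)$.

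**Example 3 (Escape to infinity).** Take $K^*=[0,\infty)$, $\kappa\le1/2$, $t_k\equiv1$ and $x_1=0$. Let $f$ be the maximum of the constants $0$ and $1$ and of the tangents to $e^{-x}$ at nonnegative points. Then $f=1$ on $K^*$. With tolerance $1$, the oracle may always return the tangent at the query point.

If all cuts are kept, then $x_{k+1}=x_k+e^{-x_k}$. Every step is serious, because $1-e^{-h}\ge h/2$ for $0\le h\le1$. Thus (T) and (M) hold and solutions exist, but $\hat x_k\to\infty$. When errors persist, solvability alone does not exclude the first alternative of Theorem 3.5(a).

## 4 Conclusions

Under conditions (T) and (M), bounded serious iterates of the method of de Oliveira and Eckstein have finite length, regardless of the oracle errors and of how often noise attenuation occurs. When all cuts are kept and serious steps continue indefinitely, the error at the limit is bounded by the sum of the best recurring tolerances of the individual subproblems.

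The constant in the length bound grows very quickly with $n$, and we have not tried to optimize it. We give no rate for the distance to the limit and no bound on the number of null steps. With inexact oracles, our ways of enforcing (M) store a growing number of cuts. Example 1 shows that keeping only the active cuts is insufficient, but we do not know whether some other rule with bounded memory guarantees convergence.

## References

[1] F. Atenas, C. Sagastizábal, P. J. S. Silva, and M. Solodov, *A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods*, SIAM Journal on Optimization, 33 (2023).

[2] A. Böhm and A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, Journal of Convex Analysis, 29 (2022).

[3] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Transactions of the American Mathematical Society, 362 (2010).

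[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Mathematical Programming, 195 (2022).

[5] R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Mathematical Programming, 62 (1993), pp. 261–275.

[6] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, Journal of Geometric Analysis, 25 (2015).

[7] A. Daniilidis, R. Deville, and E. Durand-Cartagena, *Metric and geometric relaxations of self-contracted curves*, Journal of Optimization Theory and Applications, 182 (2019).

[8] W. de Oliveira and J. Eckstein, *A bundle method for exploiting additive structure in difficult optimization problems*, research report, Optimization Online, May 2015.

[9] W. de Oliveira, C. Sagastizábal, and C. Lemaréchal, *Convex proximal bundle methods in depth: a unified analysis for inexact oracles*, Mathematical Programming, 148 (2014), pp. 241–277.

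[10] M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM Journal on Optimization, 33 (2023).

[11] G. Emiel and C. Sagastizábal, *Incremental-like bundle methods with application to energy planning*, Computational Optimization and Applications, 46 (2010), pp. 305–332.

[12] F. Fischer, *An asynchronous proximal bundle method*, Mathematical Programming, 209 (2025), pp. 825–857.

[13] K. C. Kiwiel, *A proximal bundle method with approximate subgradient linearizations*, SIAM Journal on Optimization, 16 (2006), pp. 1007–1023.

[14] J. Liang and R. D. C. Monteiro, *A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems*, arXiv:2110.01084, 2021.

[15] Z. Lin and Z. Zhang, *Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration*, arXiv:2609.11480, 2026.

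[16] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geometriae Dedicata, 38 (1991).

[17] D. Noll, *Convergence of non-smooth descent methods using the Kurdyka–Łojasiewicz inequality*, Journal of Optimization Theory and Applications, 160 (2014).

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, Journal of the London Mathematical Society, 96 (2017).

[20] W. van Ackooij, J. Y. Bello Cruz, and W. de Oliveira, *A strongly convergent proximal bundle method for convex minimization in Hilbert spaces*, Optimization, 65 (2016).

[21] V. Zolotov, *Sets with small angles in self-contracted curves*, arXiv preprint, 2018.
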